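\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=0.9cm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Opt}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Nonuniqueness and Instability for Arbitrary State Norms]
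{On Nonuniqueness and Instability in Tracking-Type Problems with Arbitrary
State Norms and Smooth Reflexive Control Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J27, 49K40, 41A65, 90C26}
\keywords{optimal control, nonuniqueness, continuous selection, $L^1$-tracking,
smooth Banach space}

\begin{document}

\begin{abstract}
We consider the minimization of
$\frac1p\|S(u)-y_d\|_Y^p+\frac{\nu}{q}\|u-u_d\|_U^q$ for a non-affine,
weak-to-weak continuous map $S\colon U\to Y$. For $p=q>1$ and uniformly convex,
uniformly smooth spaces $Y$ and $U$, Christof and Hafemeyer proved that some data
$(y_d,u_d)$ produce several global solutions. We remove all assumptions on the
normed space $Y$. If $U$ is reflexive and smooth and $p,q>1$, then every dense
convex set of data contains a point at which the set of optimal controls is
nonconvex, and every continuous map from data to controls has an unbounded
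optimality gap. Nonconvexity and the absence of a continuous selection persist
for $p=1<q$ if $\nu$ is small. For every nontrivial $Y$, smoothness of the
reflexive space $U$ is also necessary for these conclusions to hold for all
such $S$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The subject of this note is the family of optimal control problems
\begin{equation}\tag{P}\label{eq:P}
\min_{u\in\Uad}\ J_\nu(u;z):=\frac1p\|S(u)-y_d\|_Y^p+\frac{\nu}{q}\|u-u_d\|_U^q,
\end{equation}
where $\nu>0$ is a Tikhonov parameter and $z=(y_d,u_d)\in Z:=Y\times U$ consists
of a desired state and a desired control. The following hypotheses are in force
throughout.

\begin{assumption}\label{ass}~
\begin{enumerate}
\item $Y\neq\{0\}$ is a real normed space and $U\neq\{0\}$ is a real reflexive
Banach space,
\item $p\in[1,\infty)$ and $q\in(1,\infty)$,
\item $\Uad\subset U$ is nonempty, and $S\colon\Uad\to Y$ is a map such that
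every bounded sequence in the graph
\[
M:=\{(S(u),u)\mid u\in\Uad\}\subset Z
\]
has a subsequence that converges weakly to a point of $M$.
\end{enumerate}
\end{assumption}

Since $U$ is reflexive, (iii) holds if $\Uad$ is weakly sequentially closed and
$S$ is weak-to-weak (sequentially) continuous. Note that $M$ is convex if and
only if $\Uad$ is convex and $S$ is affine on $\Uad$. Recall also that $U$ is
\emph{smooth} if, for each unit vector $e\in U$, there is only one $u^*\in U^*$
with $\|u^*\|=\dual{u^*}{e}=1$.

Pighin \cite{Pig23} constructed targets with several global minimizers for
certain semilinear elliptic control problems. Christof and Hafemeyer
\cite{CH22} then showed that the effect is a general one. If $Y$ and $U$ are
uniformly convex and uniformly smooth, $p=q>1$, $\Uad=U$, and $S$ is weak-to-weak
continuous and non-affine, then \eqref{eq:P} has several solutions for some $z$,
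and no continuous selection of solutions exists. Related arguments for
trajectory control appear in \cite{Zol81,DZ93}. The proof in \cite{CH22} reads
\eqref{eq:P} as the metric projection onto $M$ and applies a theorem of Klee
\cite{Kle61} on the convexity of Chebyshev sets, that is, of sets in which each
point of the space has exactly one nearest point.

Other convexity theorems can be substituted for Klee's. Results of Vlasov
\cite{Vla73} cover reflexive, smooth spaces with the Kadec--Klee property. In
finite dimensions, Alimov, Ryutin, and Tsar'kov \cite{ART26} recently proved that
all Chebyshev sets are convex exactly when all exposed points of the unit ball
are smooth points. Points of nonuniqueness have also been located in prescribed
dense convex sets, by Tsar'kov \cite{Tsa04} for metric projections and by Ricceri
\cite[Corollary~5.1]{Ric17} for linear perturbations of nonconvex functionals.
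The latter result applies to \eqref{eq:P} with a fixed $y_d$ if $U=\Uad$ is
Hilbert, $q=2$, and the objective is known to be nonconvex. Any approach through
the convexity of all weakly closed Chebyshev sets in $Z$ has to restrict $Y$,
because this property already fails when $Y$ is the plane with the $1$-norm, see
Remark~\ref{rem}(ii). Accordingly, $L^1$-tracking problems are named in
\cite[Section~4]{CH22} as lying outside the general theory.

Our purpose is to show that the geometry of $Y$ is in fact irrelevant, and to
identify the condition that is needed on $U$. Suppose that $U$ is smooth and
that $M$ is not convex. Let $\nu>0$ be arbitrary if $p>1$ and sufficiently small
if $p=1$. Then the following holds:
\begin{itemize}[leftmargin=0.7cm]
\item Every dense convex subset of $Z$ contains data for which the set of optimal
controls is nonconvex, and in particular not a singleton
(Theorem~\ref{th:nonunique}).
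\item There is no norm-to-weak continuous selection of optimal controls. For
$p>1$, every norm-to-weak continuous map from data to admissible controls even
has an unbounded optimality gap (Theorem~\ref{th:unstable}).
\end{itemize}
If $U$ is not smooth, then both statements fail for a suitable non-affine $S$,
whatever the space $Y$ (Theorem~\ref{th:sharp}). In particular, for $p>1$ and a
strictly convex, reflexive $U$, the nonuniqueness theorem of \cite{CH22} is valid
for the pair $(Y,U)$ if and only if $U$ is smooth.

The proofs build on three known ideas. Moving balls away from a set by a fixed
point theorem goes back to Klee and Vlasov, and the use of increasing sequences
of balls that avoid the set is due to Vlasov, see \cite{Kle61,Vla73,Vla75}.
Deducing affinity from convexity by sending the target to infinity was done in
Hilbert spaces by Pighin \cite{Pig23}. We replace balls by sublevel sets of the
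tracking functional and solve the fixed point problem in a finite-dimensional
space of functionals, so that weak compactness suffices. The resulting sets do
not give the convexity of $M$ directly. They show that $u\mapsto\|S(u)-y\|_Y$ is
convex for every $y\in Y$, and this forces the single-valued map $S$ to be affine.

Section~\ref{sec:2} contains the abstract results, their proofs, and comments on
the hypotheses. Section~\ref{sec:3} applies them to problems with $L^1$- and
$L^\infty$-type tracking terms, and Section~\ref{sec:4} lists what is left open.

\section{Nonuniqueness and Instability for Arbitrary State Norms}\label{sec:2}

We write $|\cdot|$ for the Euclidean norm of $\R^2$, set $\R^2_+:=[0,\infty)^2$,
$\one:=(1,1)$, and $(\alpha,\beta)^\perp:=(-\beta,\alpha)$, and read inequalities
in $\R^2$ componentwise. For $z=(y,u)\in Z$ and
$\xi=(y^*,u^*)\in Z^*=Y^*\times U^*$, let
\[
[z]:=(\|y\|,\|u\|),\qquad [\xi]:=(\|y^*\|,\|u^*\|).
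\]
We norm $Z$ by $\|z\|:=|[z]|$. Then $\|\xi\|=|[\xi]|$ and
\begin{equation}\label{eq:pairing}
\sup\{\dual{\xi}{z}\mid [z]=a\}=[\xi]\cdot a\qquad\forall a\in\R^2_+.
\end{equation}
With the conventions $\sgn(0):=1$ and $0^0:=1$, put
\[
\varphi_\nu(s,t):=\tfrac1p|s|^p+\tfrac\nu q|t|^q,\qquad
G_\nu(s,t):=\big(\sgn(s)|s|^{p-1},\,\nu\sgn(t)|t|^{q-1}\big).
\]
The vector $G_\nu(s,t)$ belongs to the convex subdifferential
$\partial\varphi_\nu(s,t)$. The function $\Phi_\nu(z):=\varphi_\nu([z])$ is
convex, continuous, coercive, and bounded on bounded sets, and
$J_\nu(u;z)=\Phi_\nu((S(u),u)-z)$. We denote the optimal value of \eqref{eq:P} by
$V_\nu(z)$ and the set of optimal controls by $\Opt_\nu(z)$, and we measure the
size of the data by
\[
\Lambda_\nu(z):=\one\cdot G_\nu([z])=\|y_d\|^{p-1}+\nu\|u_d\|^{q-1}.
\]
A \emph{polytope} is the convex hull of finitely many points. We first record
what Assumption~\ref{ass}(iii) provides.

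\begin{proposition}[Compactness and Solvability]\label{prop:exist}
For $R>0$, let $M_R:=\{m\in M\mid\|m\|\le R\}$ and
$K_R:=\{u\in\Uad\mid (S(u),u)\in M_R\}$. Let $\nu>0$.
\begin{enumerate}
\item $M_R$ and $K_R$ are weakly compact, and $K_R\ni u\mapsto(S(u),u)\in M_R$ is
continuous for the weak topologies.
\item For each bounded set $A\subset Z$ and each $\gamma\ge0$, there is an $R$
such that $M_R$ contains every $m\in M$ that satisfies
$\Phi_\nu(m-z)\le V_\nu(z)+\gamma$ for some $z\in A$.
\item $\Opt_\nu(z)\ne\emptyset$ for all $z\in Z$. For each polytope
$\Delta\subset Z$, the graph of $\Opt_\nu|_\Delta$ is closed in $\Delta\times U$
when $U$ carries the weak topology.
\item If $C\subset Z$ is nonempty, bounded, closed, convex, and disjoint from
$M$, then $\dist(C,M)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $M_R$ is weakly sequentially compact. By the Eberlein--\v{S}mulian
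theorem, applied in the completion of $Z$, it is weakly compact. The projection
$M_R\to K_R$ is thus a continuous bijection from a compact space onto a Hausdorff
space, hence a homeomorphism. This proves (i). Assertion (ii) holds because
$\Phi_\nu$ is coercive and $V_\nu(z)\le\Phi_\nu(m_0-z)$ for any fixed $m_0\in M$.

Since $\Phi_\nu$ is weakly lower semicontinuous, (i) and (ii) give
$\Opt_\nu(z)\neq\emptyset$. As an infimum of continuous functions, $V_\nu$ is
upper semicontinuous. Therefore,
$\{(z,m)\in\Delta\times M_R\mid\Phi_\nu(m-z)\le V_\nu(z)\}$ is compact when $M_R$
carries the weak topology. For large $R$, this set projects onto the graph of
$\Opt_\nu|_\Delta$, and (iii) follows. Finally, if $m_n\in M$ satisfied
$\dist(m_n,C)\to0$, then a subsequence would converge weakly to a point of $M$,
and this point would lie in the weakly closed set $C$. This proves (iv).
\end{proof}

The following notion lets us treat convex solution sets and continuous
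approximate solutions at the same time.

\begin{definition}[Tame Problem]\label{def:tame}
A \emph{Kakutani map} on a polytope $\Delta\subset Z$ is a multifunction
$\Sigma\colon\Delta\rightrightarrows\Uad$ with nonempty convex values whose graph
is closed in $\Delta\times U$ when $U$ carries the weak topology. We call
\eqref{eq:P} \emph{tame} if, for every $c>0$, there are $\nu>0$ and $\kappa\ge0$
(with $\nu\le c$ and $\kappa=0$ if $p=1$) and a dense convex set $D\subset Z$ such
that every polytope $\Delta\subset D$ carries a Kakutani map $\Sigma$ with
\begin{equation}\label{eq:gap}
J_\nu(u;z)\le V_\nu(z)+c\Lambda_\nu(z)+\kappa
\qquad\forall z\in\Delta\quad\forall u\in\Sigma(z).
\end{equation}
\end{definition}

Our goal is to show that tameness makes $M$ convex if $U$ is smooth. We probe $M$
with sets of the following kind.

\begin{definition}[Biradial Set]
A set $C\subset Z$ is \emph{biradial} if
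$C=C(z_0,k):=\{z\in Z\mid[z-z_0]\in k\}$ for some $z_0\in Z$ and some nonempty,
compact, convex set $k\subset\R^2$ that is symmetric about both coordinate axes.
\end{definition}

Such a set $k$ contains each $a'$ with $0\le a'\le a$ for some $a\in k$. Hence
$C$ is convex by the triangle inequality. It is also nonempty, closed, and
bounded. With $h_k(\omega):=\max_{a\in k}\omega\cdot a$, we obtain from
\eqref{eq:pairing} that its support function is
\begin{equation}\label{eq:support}
\sigma_C(\xi):=\sup_{z\in C}\dual{\xi}{z}=\dual{\xi}{z_0}+h_k([\xi]).
\end{equation}

The next lemma is the only step towards our goal in which the cases $p=1$ and
$p>1$ differ. For each direction $\omega$, it provides a point near which the
level curves of $\varphi_\nu$ are almost straight and have the normal $\omega$.

\begin{lemma}[Almost Flat Level Curves]\label{lem:flat}
For all $r>0$ and $\varepsilon\in(0,1)$, there is a $\nu_0>0$ with the following
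property. Let $\nu>0$ and $\kappa\geq0$, with $\nu\le\nu_0$ and $\kappa=0$ if
$p=1$. Then there is a continuous map $x=(x_1,x_2)\colon\R^2_+\to\R^2_+$ such
that, for each unit vector $\omega=(\alpha,\beta)\in\R^2_+$, there is a
$\lambda>0$ with
\begin{gather}
x_2(\omega)+\varepsilon\ge\beta,\qquad\kappa\le\varepsilon\lambda,\qquad
\lambda\omega\in\partial\varphi_\nu(x(\omega)),\label{eq:flat1}\\
|G_\nu(x(\omega)+d)-\lambda\omega|\le\varepsilon\lambda
\qquad\forall d\in\R^2,\ |d|\le r.\label{eq:flat2}
\end{gather}
\end{lemma}

\begin{proof}
For each exponent $\gamma>1$, there is a $b_\gamma>0$, depending only on
$\gamma$, $r$, and $\varepsilon$, with
\begin{equation}\label{eq:elem}
\big|\sgn(s+\tau)|s+\tau|^{\gamma-1}-s^{\gamma-1}\big|
\le\tfrac\varepsilon4s^{\gamma-1}+b_\gamma
\qquad\forall s\ge0\quad\forall\tau\in[-r,r].
\end{equation}
Indeed, the left-hand side is bounded for bounded $s$ and is $o(s^{\gamma-1})$ as
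$s\to\infty$, uniformly in $\tau$. Put $\nu_0:=\varepsilon/\max(1,4b_q)$ and
$L:=r+8/\varepsilon$. For $\omega=(\alpha,\beta)\in\R^2_+$, define
\[
\begin{aligned}
\lambda&:=\max(\nu/\nu_0,\,4b_p/\varepsilon,\,\kappa/\varepsilon),&
x_1&:=(\lambda\alpha)^{1/(p-1)}&&\text{if }p>1,\\
\lambda&:=1/\max(\alpha,1/L),&
x_1&:=L\max(L\alpha-1,0)&&\text{if }p=1,
\end{aligned}
\]
and $x_2:=(\lambda\beta/\nu)^{1/(q-1)}$ in both cases. Then $x$ is continuous.

Let $|\omega|=1$. In both cases, $\lambda\ge\nu/\nu_0$ and
$\kappa\le\varepsilon\lambda$. Thus $x_2^{q-1}\ge\beta/\varepsilon$, so that
$\beta\le\varepsilon$ or $x_2\ge1$. Either alternative gives
$x_2+\varepsilon\ge\beta$. We have $\nu x_2^{q-1}=\lambda\beta$ and, if $p>1$,
$x_1^{p-1}=\lambda\alpha$. If $p=1$, then either $\lambda\alpha=1$, or $x_1=0$
and $0\le\lambda\alpha<1$. This proves \eqref{eq:flat1}.

For \eqref{eq:flat2}, we bound the modulus of each component of
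$G_\nu(x+d)-\lambda\omega$ by $\varepsilon\lambda/2$. For the second component,
\eqref{eq:elem} gives the bound
$\varepsilon\lambda/4+\nu b_q\le\varepsilon\lambda/2$. If $p>1$, it gives
$\varepsilon\lambda/4+b_p\le\varepsilon\lambda/2$ for the first. If $p=1$ and
$\alpha\ge2/L$, then $x_1\ge L>r$ and the first component vanishes. If $p=1$ and
$\alpha<2/L$, then $\lambda\ge L/2\ge4/\varepsilon$, and the first component has
modulus at most $2\le\varepsilon\lambda/2$.
\end{proof}

We now come to the core of the argument.

\begin{lemma}[Enlargement of Biradial Sets]\label{lem:enlarge}
Let \eqref{eq:P} be tame, and let $C$ be a biradial set with $C\cap M=\emptyset$.
Then there are a biradial set $C'\supset C$ with $C'\cap M=\emptyset$, a unit
vector $\omega=(\alpha,\beta)\in\R^2_+$, and an $e\in U$ with $\|e\|\le1$ such
that
\begin{equation}\label{eq:increment}
\sigma_{C'}(\zeta)-\sigma_C(\zeta)\ge
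\big|[\zeta]\cdot\omega^\perp\big|+\beta\big(\|u^*\|-\dual{u^*}{e}\big)
\qquad\forall\zeta=(y^*,u^*)\in Z^*.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Choice of constants.} Write $C=C(z_0,k)$. By \eqref{eq:support},
the function $h(\zeta):=h_k([\zeta])$ is continuous and sublinear on $Z^*$. By
Proposition~\ref{prop:exist}(iv), there is a $\delta\in(0,1]$ with
$\dist(C,M)>5\delta$. Set
\[
r:=\max_{a\in k}|a|+\|z_0\|+3,\qquad\varepsilon:=\delta/r\le\delta/3,\qquad
c:=\min(\varepsilon,\nu_0),
\]
with $\nu_0$ from Lemma~\ref{lem:flat}. Let $\nu$, $\kappa$, and $D$ correspond
to this $c$ in Definition~\ref{def:tame}, and let $x(\cdot)$ be the map that
Lemma~\ref{lem:flat} provides for $\nu$ and $\kappa$. For $\|\xi\|\le1$, define
\[
W(\xi):=\big\{w\in Z\ \big|\ [w]<x([\xi])+\delta\one,\quad
\dual{\xi}{w}>[\xi]\cdot x([\xi])-\delta\big\}.
\]
These sets are open, convex, uniformly bounded, and, by \eqref{eq:pairing},
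nonempty. By Proposition~\ref{prop:exist}(ii), we can fix an $R>0$ such that, for
all $\|\xi\|\le1$, $z\in z_0-W(\xi)$, and $u\in\Uad$,
\begin{equation}\label{eq:apriori}
J_\nu(u;z)\le V_\nu(z)+c\Lambda_\nu(z)+\kappa\quad\implies\quad u\in K_R.
\end{equation}

\emph{Step 2: Reduction to finitely many functionals.} For each $m\in M_R$, the
Hahn--Banach theorem and $\dist(m,C)>5\delta$ give a $\zeta\in Z^*$ with
$\|\zeta\|=1$ and $\dual{\zeta}{m-z_0}-h(\zeta)>5\delta$. This inequality
persists on a weak neighborhood of $m$. As $M_R$ is weakly compact, there is a
finite-dimensional subspace $X\subset Z^*$ whose closed unit ball $B$ satisfies
\begin{equation}\label{eq:finite}
\max_{\zeta\in B}\big(\dual{\zeta}{m-z_0}-h(\zeta)\big)>5\delta
\qquad\forall m\in M_R.
\end{equation}
The sets $\{\xi\in B\mid w\in W(\xi)\}$, $w\in z_0-D$, are relatively open in
$B$, and they cover $B$ because $D$ is dense. Take a finite subcover, given by
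$w_1,\dots,w_n$, and a subordinate continuous partition of unity
$\chi_1,\dots,\chi_n$. The map $w(\xi):=\sum_j\chi_j(\xi)w_j$ is continuous, and
$w(\xi)\in W(\xi)$ for all $\xi\in B$ by convexity. All points $z_0-w(\xi)$ lie
in the polytope $\Delta\subset D$ spanned by the points $z_0-w_j$. Let $\Sigma$
be a Kakutani map on $\Delta$ with \eqref{eq:gap}. By \eqref{eq:apriori}, we have
$\Sigma(z_0-w(\xi))\subset K_R$ for all $\xi\in B$.

\emph{Step 3: A fixed point.} Equip $Q:=\{u\in U\mid\|u\|\le R\}$ with the weak
topology. It is a compact Hausdorff space, and $K_R$ is a closed subset of it. By
Proposition~\ref{prop:exist}(i) and Tietze's theorem, there is a continuous map
$g$ from $Q$ to the finite-dimensional space $X^*$ with
$g(u)(\zeta)=\dual{\zeta}{(S(u),u)-z_0}$ for all $u\in K_R$ and $\zeta\in X$.
Define $T\colon B\times Q\rightrightarrows B\times Q$ by
\[
T(\xi,u):=\Big(\argmax_{\zeta\in B}\big(g(u)(\zeta)-h(\zeta)\big)\Big)
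\times\Sigma(z_0-w(\xi)).
\]
The maximized function is continuous in $(u,\zeta)$ and concave in $\zeta$, so
$T$ has a closed graph and nonempty convex values. The Fan--Glicksberg theorem
\cite{Fan52,Gli52} states that a multifunction with these two properties from a
nonempty, compact, convex subset of a Hausdorff locally convex space into itself
has a fixed point. Let $(\xi,\bar u)\in T(\xi,\bar u)$, and abbreviate
\[
\omega=(\alpha,\beta):=[\xi],\quad x:=x(\omega),\quad w=(w_Y,w_U):=w(\xi),\quad
z:=z_0-w.
\]
Then $\bar u\in\Sigma(z)\subset K_R$. For $\bar m:=(S(\bar u),\bar u)$, we
therefore obtain from \eqref{eq:finite} that
\begin{equation}\label{eq:fixed}
\dual{\xi}{\bar m-z_0}>h_k(\omega)+5\delta.
\end{equation}
Since $\xi$ maximizes a positively homogeneous function over $B$ and the maximum
is positive, we have $|\omega|=\|\xi\|=1$. Let $\lambda$ be the number that
belongs to $\omega$ in Lemma~\ref{lem:flat}.

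\emph{Step 4: A sublevel set that avoids $M$.} We have $[z]\le x+d_0$, where
$d_0:=[z_0]+\delta\one$ satisfies $|d_0|\le r$. Thus \eqref{eq:flat2} and
$\varepsilon\le1/3$ give
\[
\Lambda_\nu(z)\le\one\cdot G_\nu(x+d_0)\le\sqrt2\,(1+\varepsilon)\lambda
\le2\lambda,
\]
and so $c\Lambda_\nu(z)+\kappa\le3\varepsilon\lambda\le\delta\lambda$. From
\eqref{eq:fixed} and $w\in W(\xi)$, we get
\[
\omega\cdot[\bar m-z]\ge\dual{\xi}{\bar m-z_0}+\dual{\xi}{w}
>h_k(\omega)+\omega\cdot x+4\delta.
\]
Using \eqref{eq:gap} and $\lambda\omega\in\partial\varphi_\nu(x)$, we conclude
that
\[
\begin{aligned}
V_\nu(z)\ge\varphi_\nu([\bar m-z])-\delta\lambda
&\ge\varphi_\nu(x)+\lambda\omega\cdot([\bar m-z]-x)-\delta\lambda\\
&>\varphi_\nu(x)+\lambda\big(h_k(\omega)+3\delta\big)=:\ell.
\end{aligned}
\]
Put $k':=\{a\in\R^2\mid\varphi_\nu(a)\le\ell\}$. The biradial set
$C':=C(z,k')=\{z'\mid\Phi_\nu(z'-z)\le\ell\}$ is then disjoint from $M$.

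\emph{Step 5: Comparison with $C$.} Let $a\in k$ and
$d:=a+\delta\one\pm\omega^\perp$. Then $|d|\le r$ and
$\omega\cdot d\le h_k(\omega)+2\delta$. The subgradient inequality at $x+d$ and
\eqref{eq:flat2} yield
\[
\varphi_\nu(x+d)\le\varphi_\nu(x)+G_\nu(x+d)\cdot d
\le\varphi_\nu(x)+\lambda(\omega\cdot d+\varepsilon r)\le\ell.
\]
Hence $k'\supset x+\delta\one+k\pm\omega^\perp$ for both signs. By
\eqref{eq:support}, every $\zeta=(y^*,u^*)$ therefore satisfies
\[
\sigma_{C'}(\zeta)-\sigma_C(\zeta)\ge\big|[\zeta]\cdot\omega^\perp\big|
+\big((x_1+\delta)\|y^*\|-\dual{y^*}{w_Y}\big)
+\big((x_2+\delta)\|u^*\|-\dual{u^*}{w_U}\big).
\]
As $[w]<x+\delta\one$, the second term on the right is nonnegative, and
$e:=w_U/(x_2+\delta)$ has norm at most one. Moreover, $x_2+\delta\ge\beta$ by
\eqref{eq:flat1}. This proves \eqref{eq:increment}. In particular,
$\sigma_{C'}\ge\sigma_C$, and so $C'\supset C$.
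\end{proof}

Smoothness of $U$ enters when the lemma is iterated.

\begin{proposition}[Tameness Forces Affinity]\label{prop:affine}
If $U$ is smooth and \eqref{eq:P} is tame, then $M$ is convex.
\end{proposition}

\begin{proof}
Fix $v_1,v_2\in\Uad$ and $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$, and
let $u_0:=\theta_1v_1+\theta_2v_2$.

\emph{Step 1.} We claim that $u_0\in\Uad$ and that
\begin{equation}\label{eq:normconvex}
\|S(u_0)-y_0\|\le\theta_1\|S(v_1)-y_0\|+\theta_2\|S(v_2)-y_0\|
\qquad\forall y_0\in Y.
\end{equation}
Fix $y_0$, denote the right-hand side by $\rho$, and put $z_0:=(y_0,u_0)$. We have
to show that $M$ meets $C(z_0,[-\rho,\rho]\times\{0\})$. Suppose that it does
not. By Proposition~\ref{prop:exist}(iv), there is then an $\eta>0$ such that
\[
C_0:=C\big(z_0,[-\rho-\eta,\rho+\eta]\times[-\eta,\eta]\big)
\]
is disjoint from $M$, too. Repeated use of Lemma~\ref{lem:enlarge} produces
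biradial sets $C_0\subset C_1\subset\cdots$ that avoid $M$, together with vectors
$\omega_n$ and $e_n$ for which the pair $(C_{n-1},C_n)$ satisfies
\eqref{eq:increment}. The union of the $C_n$ is convex, has nonempty interior,
and contains neither of the points $m_i:=(S(v_i),v_i)$, $i=1,2$. By separation,
there are $\xi_i=(y_i^*,u_i^*)\in Z^*$ with $\|\xi_i\|=1$ and
\begin{equation}\label{eq:sep}
\sigma_{C_n}(\xi_i)\le\dual{\xi_i}{m_i}\qquad\forall n\ge0,\quad i=1,2.
\end{equation}
The sequences $\{\sigma_{C_n}(\xi_i)\}_n$ are nondecreasing and bounded, so their
increments tend to zero. Along a subsequence, $\omega_n$ converges to a unit
vector $\omega=(\alpha,\beta)\in\R^2_+$, and $e_n$ converges weakly to some $e$
with $\|e\|\le1$. Both terms on the right of \eqref{eq:increment} are
nonnegative. Passing to the limit thus gives
\[
[\xi_i]\cdot\omega^\perp=0,\qquad
\beta\big(\|u_i^*\|-\dual{u_i^*}{e}\big)=0,\qquad i=1,2.
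\]
As $[\xi_i]$ and $\omega$ are unit vectors in $\R^2_+$, the first identity means
that $\|y_i^*\|=\alpha$ and $\|u_i^*\|=\beta$. If $\beta=0$, then
$u_1^*=u_2^*=0$. If $\beta>0$, the second identity shows that $\|e\|=1$ and that
both norm-one functionals $u_i^*/\beta$ take the value one at $e$. Since $U$ is
smooth, they coincide. In either case, $u_1^*=u_2^*=:u^*$. Now \eqref{eq:sep}
with $n=0$ implies
\[
\alpha(\rho+\eta)+\beta\eta\le\dual{\xi_i}{m_i-z_0}
\le\alpha\|S(v_i)-y_0\|+\dual{u^*}{v_i-u_0},\qquad i=1,2.
\]
We multiply by $\theta_i$ and add to obtain $(\alpha+\beta)\eta\le0$. This
contradiction proves the claim.

\emph{Step 2.} It remains to show that
$a:=S(u_0)-\theta_1S(v_1)-\theta_2S(v_2)$ vanishes. Let $N$ be the restriction of
the norm of $Y$ to the span $E$ of $S(u_0)$, $S(v_1)$, and $S(v_2)$. Being a
convex function on a finite-dimensional space, $N$ is differentiable on a dense
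subset of $E$. For each point $\hat y$ of this subset and each $y\in E$, we have
$N(t\hat y+y)-tN(\hat y)\to N'(\hat y)y$ as $t\to\infty$. Inserting
$y_0=-t\hat y$ in \eqref{eq:normconvex} therefore gives $N'(\hat y)a\le0$, and
hence
\[
N(\hat y-a)\ge N(\hat y)-N'(\hat y)a\ge N(\hat y).
\]
Letting $\hat y\to a$, we arrive at $N(a)\le0$. Thus $a=0$, and $M$ is convex.
\end{proof}

The two main results now follow quickly.

\begin{theorem}[Nonconvex Sets of Optimal Controls]\label{th:nonunique}
Let Assumption~\ref{ass} hold, let $U$ be smooth, and suppose that $M$ is not
convex. Then there is a $c>0$ with the following property. For every $\nu>0$
(with $\nu\le c$ if $p=1$), every dense convex set $D\subset Z$ contains a point
$z$ for which $\Opt_\nu(z)$ is not convex. In particular, \eqref{eq:P} has at
least two global solutions for this $z$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:affine}, \eqref{eq:P} is not tame. Let $c>0$ be a number
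for which the condition in Definition~\ref{def:tame} fails. Given $\nu$ and $D$,
there is then a polytope $\Delta\subset D$ on which no Kakutani map satisfies
\eqref{eq:gap} with $\kappa=0$. The multifunction $\Opt_\nu|_\Delta$ does satisfy
this inequality, and it has nonempty values and a closed graph by
Proposition~\ref{prop:exist}(iii). So one of its values is not convex.
\end{proof}

\begin{theorem}[Instability of Exact and Approximate Solutions]
\label{th:unstable}
Under the hypotheses of Theorem~\ref{th:nonunique}, there is a $c>0$ such that
the following holds for every $\nu>0$ (with $\nu\le c$ if $p=1$).
\begin{enumerate}
\item Let $\kappa\ge0$ (with $\kappa=0$ if $p=1$). Each dense convex set
$D\subset Z$ contains a polytope $\Delta$ such that every norm-to-weak continuous
map $F\colon\Delta\to\Uad$ satisfies
\[
J_\nu(F(z);z)>V_\nu(z)+c\big(\|y_d\|^{p-1}+\nu\|u_d\|^{q-1}\big)+\kappa
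\]
for some $z=(y_d,u_d)\in\Delta$. In particular, $\Opt_\nu$ has no norm-to-weak
continuous selection.
\item If $p>1$ and $U$ is also strictly convex, then there are controls
$\bar u\ne\bar u'$ and sequences $\{z_n\},\{z_n'\}\subset Z$ with a common strong
limit such that $\Opt_\nu(z_n)=\{\bar u\}$ and $\Opt_\nu(z_n')=\{\bar u'\}$ for
all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c$ as in the last proof. Then (i) holds because $z\mapsto\{F(z)\}$ is a
Kakutani map whenever $F$ is norm-to-weak continuous.

For (ii), let $\gamma>1$ and $\theta\in(0,1)$, and let $v,w$ be vectors in a
normed space. Convexity gives
$\|v+w\|^\gamma\le(1-\theta)\|v\|^\gamma+\theta\|v+w/\theta\|^\gamma$, that is,
\begin{equation}\label{eq:shrink}
\|\theta v+w\|^\gamma-\|\theta v\|^\gamma
\ge\theta^{\gamma-1}\big(\|v+w\|^\gamma-\|v\|^\gamma\big).
\end{equation}
The inequality is strict if the space is strictly convex and $w\ne0$. By
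Theorem~\ref{th:nonunique}, there is a $z=(y_d,u_d)$ with two different optimal
controls $\bar u$ and $\bar u'$. Put $\bar y:=S(\bar u)$ and
\[
z_t:=\big(\bar y+t^{1/(p-1)}(y_d-\bar y),\ \bar u+t^{1/(q-1)}(u_d-\bar u)\big),
\qquad t\in(0,1).
\]
For $u\in\Uad\setminus\{\bar u\}$, we use \eqref{eq:shrink} with
$\theta=t^{1/(\gamma-1)}$, once for $(\gamma,v,w)=(p,\bar y-y_d,S(u)-\bar y)$ and
once for $(\gamma,v,w)=(q,\bar u-u_d,u-\bar u)$. This yields
\[
J_\nu(u;z_t)-J_\nu(\bar u;z_t)>t\big(J_\nu(u;z)-J_\nu(\bar u;z)\big)\ge0.
\]
Hence $\Opt_\nu(z_t)=\{\bar u\}$, and $z_t\to z$ as $t\to1$. The same
construction with $\bar u'$ completes the proof.
\end{proof}

We next show that smoothness cannot be weakened. The construction adapts to
graphs the classical way of obtaining a nonconvex Chebyshev set from a corner of
the unit ball, cf.\ \cite[Remark~1.1]{ART26}.

\begin{theorem}[Necessity of Smoothness]\label{th:sharp}
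Let $Y$ and $U$ be as in Assumption~\ref{ass}(i), and suppose that $U$ is not
smooth. Then there is a non-affine, weak-to-strong continuous map $S\colon U\to Y$
such that, for $\Uad=U$ and all $p\ge1$, $q>1$, and $\nu>0$, all sets
$\Opt_\nu(z)$ are convex and $\Opt_\nu$ has a norm-continuous selection. If $U$
is strictly convex, then all sets $\Opt_\nu(z)$ are singletons.
\end{theorem}

\begin{proof}
Choose a unit vector $e\in U$ and norm-one functionals $f_1\ne f_2$ with
$f_1(e)=f_2(e)=1$. Then $f:=(f_1+f_2)/2$ and $g:=(f_1-f_2)/2\ne0$ satisfy
\begin{equation}\label{eq:fg}
f(e)=1,\qquad g(e)=0,\qquad|f(w)|+|g(w)|\le\|w\|\quad\forall w\in U.
\end{equation}
Fix $\hat y\in Y\setminus\{0\}$, and put $s(u):=f(u)+\frac12\sin g(u)$ and
$S(u):=s(u)\hat y$. This map is weak-to-strong continuous and not affine. Since
$s(u_d+\tau e)=s(u_d)+\tau$, we have
\[
j_z(\tau):=J_\nu(u_d+\tau e;z)
=\tfrac1p\|(s(u_d)+\tau)\hat y-y_d\|^p+\tfrac\nu q|\tau|^q
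\qquad\forall\tau\in\R.
\]
The function $j_z$ is strictly convex and coercive, so it has a unique minimizer
$\bar\tau=\bar\tau(z)$. This minimizer is locally bounded in $z$, and $j_z(\tau)$
is jointly continuous. Hence $\bar\tau$ is continuous.

For $w\in U$, let $\tau(w):=s(u_d+w)-s(u_d)$. By \eqref{eq:fg},
\[
|\tau(w)|\le|f(w)|+\tfrac12|g(w)|\le\|w\|-\tfrac12|g(w)|.
\]
Thus $J_\nu(u_d+w;z)\ge j_z(\tau(w))\ge j_z(\bar\tau)$, and $u_d+w$ is optimal if
and only if $\tau(w)=\bar\tau$ and $\|w\|=|\bar\tau|$. These two conditions imply
$g(w)=0$ and hence $f(w)=\bar\tau$. Conversely, if $f(w)=\bar\tau$ and
$\|w\|\le|\bar\tau|$, then \eqref{eq:fg} gives $g(w)=0$ and $\|w\|=|\bar\tau|$,
so that both conditions hold. Consequently,
\[
\Opt_\nu(z)=u_d+\{w\in U\mid f(w)=\bar\tau,\ \|w\|\le|\bar\tau|\}.
\]
This set is convex and contains $u_d+\bar\tau(z)e$, which depends continuously on
$z$. It lies in a sphere about $u_d$ and is therefore a singleton if $U$ is
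strictly convex.
\end{proof}

Together, the last three theorems give the following.

\begin{corollary}[Characterization of the Admissible Spaces]\label{cor}
Let $Y$ and $U$ be as in Assumption~\ref{ass}(i), and fix $p,q>1$, $\nu>0$, and
$\Uad=U$. Then the following are equivalent:
\begin{enumerate}
\item $U$ is smooth.
\item For every non-affine, weak-to-weak continuous $S\colon U\to Y$, there is a
$z\in Z$ such that $\Opt_\nu(z)$ is not convex.
\item For no such $S$ does $\Opt_\nu$ have a continuous selection.
\end{enumerate}
If $U$ is strictly convex, then ``not convex'' may be replaced by ``not a
singleton'' in \textup{(ii)}.
\end{corollary}

We close this section with comments on the scope of these results.

\begin{remark}\label{rem}~
\begin{enumerate}
\item Uniformly convex Banach spaces are reflexive and strictly convex, and
uniformly smooth spaces are smooth. The two main theorems of \cite{CH22} are
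therefore contained in Theorems~\ref{th:nonunique} and~\ref{th:unstable}(ii),
with $p=q$, $\nu=1$, $\Uad=U$, and $D=Z$.

\item It matters that $M$ is the graph of a single-valued map. Let $Y=\R^2$ carry
the $1$-norm, and let $A:=\{(t,\frac12\sin t)\mid t\in\R\}$. The only point of
$A$ nearest to $(a,b)$ is $(a,\frac12\sin a)$. Hence $A\times U$ is a weakly
closed, nonconvex Chebyshev set for the norm $(\|y\|^p+\|u\|^p)^{1/p}$.

\item The conditions on $\nu$ and $q$ cannot be dropped. Let $Y=U=\Uad=\R$. For
$p=1$, $q=2$, $S=\sin$, and $\nu>1$, the objective is the maximum of two strictly
convex functions of $u$, so \eqref{eq:P} is uniquely solvable for all $z$. For
$p=2$, $q=1$, $\nu<1$, and the inverse $S$ of $y\mapsto2y+\sin y$, the same
reasoning applies in the variable $y=S(u)$.

\item For $p>1$, the term $c\Lambda_\nu(z)$ in Theorem~\ref{th:unstable}(i)
cannot in general be replaced by a superlinear function of $\Lambda_\nu(z)$.
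Indeed, for $Y=U=\Uad=\R$ and $S=\sin$, the continuous map $F(z):=u_d$ satisfies
$J_\nu(F(z);z)-V_\nu(z)\le2(1+|y_d|)^{p-1}$.

\item Norm closedness of $M$ is no substitute for Assumption~\ref{ass}(iii) in
Theorem~\ref{th:nonunique}. Bardamov and Skvortsov \cite[Theorem~1.1]{BS26}
constructed a closed, nonconvex Chebyshev set in $\ell^2$. With this set as
$\Uad$ and with $S=0$, \eqref{eq:P} is uniquely solvable for all $z$.
\end{enumerate}
\end{remark}

\section{Concrete Examples}\label{sec:3}

The following problems involve state norms that are not covered by \cite{CH22}.
In each of them, $U$ is an $L^q$-space with $1<q<\infty$ and thus reflexive,
smooth, and strictly convex. It only remains to check Assumption~\ref{ass}(iii)
and the nonconvexity of $M$.

\begin{example}[Finite-Dimensional Problems with an Arbitrary Misfit Norm]
Let $\Uad\subset\R^n$ be nonempty, closed, and convex, and let
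$S\colon\Uad\to\R^l$ be continuous and not affine. Consider
\[
\min_{u\in\Uad}\ \frac1p\|S(u)-y_d\|^p+\frac\nu q\sum_{i=1}^n|u_i-u_{d,i}|^q
\]
with any norm on $\R^l$, for instance the $1$-norm or the maximum norm. The graph
$M$ is closed and nonconvex. So there are data with several global solutions, and
there is no continuous selection. This holds for all $\nu>0$ if $p>1$ and for all
small $\nu>0$ if $p=1$.
\end{example}

\begin{example}[$L^1$- and $L^\infty$-Tracking for a Semilinear Equation]
Let $\Omega\subset\R^n$, $n\le3$, be a bounded domain, let $U=\Uad=L^2(\Omega)$
and $q=2$, and let $S(u)\in H_0^1(\Omega)$ be the weak solution of
\[
-\Delta y+\max(0,y)=u\quad\text{in }\Omega.
\]
This equation is treated with $Y=L^2(\Omega)$ in \cite[Section~3]{CH22}. By
strong monotonicity, $S$ is Lipschitz continuous from $H^{-1}(\Omega)$ to
$H_0^1(\Omega)$. If $u_j\rightharpoonup u$ in $L^2(\Omega)$, then $u_j\to u$ in
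$H^{-1}(\Omega)$, and so $-\Delta S(u_j)=u_j-\max(0,S(u_j))$ converges weakly in
$L^2(\Omega)$ to $-\Delta S(u)$. The solution operator of the Poisson problem is
bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$, see
\cite[Theorem~8.16]{GT01}. Hence $S(u_j)\rightharpoonup S(u)$ in $Y=L^s(\Omega)$
for each $s\in[1,\infty]$. To see that $M$ is not convex, we follow \cite{CH22}
and take a nonzero $\psi\in C_c^\infty(\Omega)$ with $0\le\psi\le1$. The points
$(\psi,-\Delta\psi+\psi)$ and $(-\psi,\Delta\psi)$ belong to $M$, but their
midpoint $(0,\psi/2)$ does not.

With $s=p=1$ and $D=C_c^\infty(\Omega)^2$, Theorem~\ref{th:nonunique} now shows
that, for every sufficiently small $\nu>0$, the problem
\[
\min_{u\in L^2(\Omega)}\ \|S(u)-y_d\|_{L^1(\Omega)}
+\frac\nu2\|u-u_d\|_{L^2(\Omega)}^2
\]
has several global solutions for some $y_d,u_d\in C_c^\infty(\Omega)$. For the
tracking term $\frac12\|S(u)-y_d\|^2_{L^\infty(\Omega)}$, nonuniqueness occurs
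for every $\nu>0$ and suitable data in $L^\infty(\Omega)\times L^2(\Omega)$. Both
statements remain true under the state constraint $|S(u)|\le1$ a.e. Indeed, the
corresponding set $\Uad$ is weakly sequentially closed, and the two points above
are still feasible.
\end{example}

\begin{example}[Identification of a Potential with $L^1$-Fidelity]
Fidelity terms of $L^1$-type are used in parameter identification with impulsive
noise, see \cite{CJ12}. Let $\Omega\subset\R^n$ be a bounded domain, let
$0\ne f\in L^2(\Omega)$, and put $Y=L^1(\Omega)$, $U=L^2(\Omega)$, $p=1$, $q=2$,
and $\Uad=\{u\mid0\le u\le1\text{ a.e.}\}$. Let $S(u)\in H_0^1(\Omega)$ solve
\[
-\Delta y+uy=f\quad\text{in }\Omega.
\]
If $\Uad\ni u_j\rightharpoonup u$, then $\{S(u_j)\}$ is bounded in
$H_0^1(\Omega)$. Each subsequence thus has a further subsequence that converges
weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$. Testing with functions
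in $C_c^\infty(\Omega)$ identifies the limit as $S(u)$, so
Assumption~\ref{ass}(iii) holds. For constant potentials $t\in(0,1)$, the curve
$S(t)=(-\Delta+t)^{-1}f$ has the second derivative $2(-\Delta+t)^{-3}f\ne0$.
Hence $S$ is not affine. For every sufficiently small $\nu>0$, the regularized
reconstruction is therefore nonunique for some measurement $y_d$ and prior $u_d$,
and it cannot be chosen continuously in $(y_d,u_d)$.
\end{example}

\section{Concluding Remarks}\label{sec:4}

For reflexive control spaces and $p,q>1$, the smoothness of $U$ alone decides
whether every non-affine, weak-to-weak continuous control-to-state map leads to
nonconvex solution sets and rules out continuous selections. Three matters are
not settled here. First, if $U$ is neither smooth nor strictly convex,
Corollary~\ref{cor} does not say whether every such map leads to some solution
set with more than one point. For $p=q$, \cite{ART26} gives a positive answer if
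$Y$ and $U$ are finite-dimensional and all exposed points of their unit balls are
smooth. It would be interesting to know whether the condition on $Y$ is
superfluous there as well. Second, the constant $c$, which is also our threshold
for $\nu$ when $p=1$, comes from an indirect argument, and we have no explicit
estimate for it. Third, nonreflexive control spaces, such as spaces of measures,
lie outside Assumption~\ref{ass}.

\end{document}
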